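# Bounding Importance Divergence by One Replacement Step and Mass Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Divergence (I-Div), introduced by Zhao, Cao, Fan and Zheng, compares training and test distributions without test labels. Its main guarantee is a generalization bound, which rests on a convergence rate for a neural density ratio. We give a short proof of both bounds with their original constants, quoting only the bounded differences inequality. One replacement step takes the place of symmetrization, the contraction lemma and an imported bound for networks. A balance of probability mass then handles likelihood ratios that may be unbounded. Read without side conditions, the two original statements are false. We therefore make their conditions explicit and show by example what fails without them.

## 1 Introduction

A hypothesis learned from one distribution is often deployed on another, where labels are unavailable. I-Div [1] measures the effect of this shift by reweighting training losses with a density ratio and a likelihood ratio. The main theorem of that work [1, Theorem 3.2] bounds the error of the resulting estimator, using a rate for the density ratio [1, Theorem 3.1]. The argument combines a convexity calculation, a Rademacher generalization theorem, Talagrand's contraction lemma, a network complexity bound [2], Hölder's inequality and Hoeffding's inequality. This raises a question: *How much of this machinery do the two bounds need?*

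We know of no proof other than the original, and three of its steps are invalid. The convexity calculation treats every candidate ratio as the true one [1, Eq. (26)]. The Hölder step bounds the mean of a product by the product of the means [1, Eq. (31)]. The Hoeffding step uses a function and ranges that depend on the sample [1, Eq. (33)]. Appendix A discusses earlier work and the origins of the ideas used here.

Our proof has two ingredients. First, comparing a maximizer with an independent copy of itself removes one Lipschitz layer from an empirical process. Doing this twice handles the whole network. Second, an importance weight of mean one has as much mass above one as it lacks below one. The missing mass is a bounded function, so the estimate that controls the density ratio also controls the discrepancy. The leading term of the main bound then arises deterministically.

## 2 Preliminaries

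We use the notation of [1]. The datasets $\hat{\mathcal P}$ and $\hat{\mathcal Q}$ are independent and contain $N$ IID draws from $\mathcal P$ on $\mathcal X\times\mathcal Y$ and from $\mathcal Q_{\mathcal X}$ on $\mathcal X$, respectively. We write $\hat{\mathbb E}$ for the average over $\hat{\mathcal P}$ and $u_+=\max\{u,0\}$. The hypothesis $h$ has loss $\mathfrak L(h(\mathbf x),y)=B_{\mathcal L}\,l(\mathbf x,y)$ with $0\le l\le1$. As in the original proof, $h$, its backbone $\psi$ and the likelihood ratio $v(\mathbf x,y)\ge0$ are treated as fixed, that is, independent of these datasets.

The density ratio space $\mathcal R$ is a set of networks
$$
r=\operatorname{softplus}\circ z_r,\qquad z_r(\mathbf x)=\sum_{j=1}^{O_m}a_j\,G\big(\mathbf w_j\cdot\psi(\mathbf x)\big),\qquad \|\mathbf w_j\|_1\le\tau_1,\quad\|\mathbf a\|_1\le\tau_2, \tag{1}
$$
with values in $I=(b_r,B_r)$, where $b_r>0$. Here $G$ is GELU, so $G(0)=0$, and $\mathbf a$ is the average of the weight vectors of the output units. The functions $G$ and softplus are $\beta_1$- and $\beta_2$-Lipschitz. Following the bound from [2] that is invoked in [1], we normalize $\|\psi(\mathbf x)\|_\infty\le1$ and allow a constant coordinate. Thus $\psi$ has at most $O_\psi+1$ coordinates.

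For $\lambda\ge1$ and $c=\pm1$, let $\ell_c(u)=c\ln u+\lambda(u^c-1)^2$, and let $L_f$ be a Lipschitz constant of both functions on $I$. The objective is
$$
f(r)=\tfrac12\mathbb E_{\mathcal P}\,\ell_1(r(\mathbf x))+\tfrac12\mathbb E_{\mathcal Q}\,\ell_{-1}(r(\mathbf x)),
$$
and $\hat f$ is its empirical version. Let $\bar r$ and $\hat r$ minimize $f$ and $\hat f$ over $\mathcal R$. Our task is to compare
$$
d=B_{\mathcal L}\,\mathbb E_{\mathcal P}\big[|\bar rv-1|\,l\big]\qquad\text{and}\qquad \hat d=B_{\mathcal L}\,\hat{\mathbb E}\big[|\hat rv-1|\,l\big].
$$

## 3 Bounds for importance divergence

We first reduce the error of the discrepancy to that of a bounded function. We then state the rate for the density ratio and the main theorem, numbered as in [1]. The proofs are in Appendix B.

### 3.1 Distribution discrepancy with mass balance

The likelihood ratio is normalized by $\mathbb E_{\mathcal P}[rv]=1$ for all $r\in\mathcal R$ in [1, Eq. (15)]. We need only one instance of this:
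$$
\mathbb E_{\mathcal P}[\bar rv]=1. \tag{2}
$$
Equivalently, $\mathbb E_{\mathcal P}(\bar rv-1)_+=\mathbb E_{\mathcal P}(1-\bar rv)_+$. Define
$$
g_r=(1+l)(1-rv)_+\in[0,2],\qquad H=\hat{\mathbb E}|\hat rv-1|.
$$
Since $0\le l\le1$, we have
$$
\frac d{B_{\mathcal L}}\le\mathbb E_{\mathcal P}(\bar rv-1)_++\mathbb E_{\mathcal P}\big[l\,(1-\bar rv)_+\big]=\mathbb E_{\mathcal P}\,g_{\bar r},
\qquad
\hat{\mathbb E}g_{\hat r}-H\le\frac{\hat d}{B_{\mathcal L}}\le H.
$$
Together with $d\ge0$, these give the deterministic inequality
$$
|d-\hat d|\le B_{\mathcal L}\Big(H+\big(\mathbb E_{\mathcal P}\,g_{\bar r}-\hat{\mathbb E}g_{\hat r}\big)_+\Big). \tag{3}
$$

### 3.2 Hypothesis-oriented density ratio

The original theorems involve an unspecified constant $\mu>0$ associated with $f$. Their proof uses it only through quadratic growth [1, Eq. (27)]:
$$
f(r)-f(\bar r)\ge\frac\mu2\,\mathbb E_{\mathcal P}|r-\bar r|^2\qquad\text{for all }r\in\mathcal R. \tag{4}
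$$
We take (4) as the meaning of $\mu$ and call such a number a *growth constant*. Its existence is a hypothesis. Contrary to the argument in [1], it does not follow from $\lambda\ge1$, and without it the theorems can fail for every $\mu>0$ (Section 4.1).

For $0<\delta<1$, put
$$
\eta(\delta)=\frac{8\big(\beta_1\beta_2\tau_1\tau_2\sqrt{O_\psi+1}+B_r\sqrt{\ln(4/\delta)}\big)}{\sqrt N},\qquad
\mathfrak B(\delta,N)=\frac{8L_f\,\eta(\delta)}{\mu}+\frac{8\beta_2\tau_2L_f}{\mu N}.
$$
The quantity $\mathfrak B(\delta,N)$ is exactly the bound of [1, Theorem 3.1].

**Theorem 3.1.** *Let $\mu$ be a growth constant. With probability at least $1-\delta$,*
$$
\mathbb E_{\mathcal P}|\bar r-\hat r|^2\le\frac{2L_f\,\eta(\delta)}\mu\le\frac14\,\mathfrak B(\delta,N).
$$

This improves the original rate by a factor of four and does not need its $1/N$ term.

### 3.3 Normalized likelihood ratio

Combining Theorem 3.1 with (3) gives the main result. It requires no upper bound or second moment for $v$.

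**Theorem 3.2.** *Let $\mu$ be a growth constant and let $v\ge0$ satisfy (2). With probability at least $1-\delta$,*
$$
|d-\hat d|\le B_{\mathcal L}H+B_{\mathcal L}\min\left\{2,\ \sqrt{\frac{\mathbb E_{\mathcal P}[v]\,\mathfrak B(\delta/2,N)}{b_r}}+\frac{2\eta(\delta/2)}{b_r}\right\}. \tag{5}
$$
*If $\delta\le2/e$ and $\mu\le b_r/(2B_r)$, then on the same event*
$$
|d-\hat d|\le B_{\mathcal L}\sqrt{\frac{\ln(2/\delta)\sum_{(\mathbf x,y)\in\hat{\mathcal P}}|\hat r(\mathbf x)v(\mathbf x,y)-1|^2}{N}}+B_{\mathcal L}\,\mathbb E_{\mathcal P}[v]\sqrt{\frac{\mathfrak B(\delta/2,N)}{\mu}}. \tag{6}
$$

Inequality (6) is the bound of [1, Theorem 3.2]. The cap on $\mu$ excludes no instance, because any growth constant can be replaced by $\min\{\mu,b_r/(2B_r)\}$. This choice depends only on $f$ and its domain, and not on $N$, $\delta$, $v$ or $l$.

## 4 Counterexamples

This section shows why the conditions above are present. Throughout, $\mathcal P_{\mathcal X}=\mathcal Q_{\mathcal X}$, $I=(1/4,4)$, $B_{\mathcal L}=1$, and $l$ is a constant $\rho\in(0,1)$. Then
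$$
f(r)=\tfrac\lambda2\,\mathbb E_{\mathcal P}\big[(r-1)^2+(1/r-1)^2\big].
$$
In particular, if $1\in\mathcal R$, then every $\mu\le\lambda$ is a growth constant. Any finite family of $I$-valued functions that are constant on the cells of a finite partition has the form (1). To see this, let $\psi$ be the one-hot code of the cell, let the $\mathbf w_j$ be the unit vectors, and solve for $a_j$.

### 4.1 Counterexample without quadratic growth

Let $\mathcal X$ have two points, of masses $1/5$ and $4/5$. Let $\mathcal R$ consist of $r_1=(2,\frac12)$ and $r_2=(\frac12,2)$. Both minimize $f$. Take $\bar r=v=r_1$, so that $\mathbb E_{\mathcal P}[r_1v]=1$ and $r_2v\equiv1$. If $\hat p$ and $\hat q$ are the frequencies of the first point in the two datasets, then
$$
\hat f(r_1)-\hat f(r_2)=(\hat p-\hat q)\big(2\ln2+\tfrac34\lambda\big).
$$
Hence $\hat r=r_2$ with probability tending to $1/2$. On that event, $\mathbb E_{\mathcal P}|\bar r-\hat r|^2=9/4$ and $d=6\rho/5$, while $\hat d$ and the first term of (6) vanish. For every $\lambda\ge1$, $\mu>0$ and $\delta<1/2$, both original bounds therefore fail for large $N$.

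### 4.2 Counterexamples with different likelihood ratios

Let $\mathcal X$ be a single point and let $\mathcal R=\{1\}$. In the first two examples, one label has probability $p=N^{-2}$. We consider the event, of probability at least $1-1/N$, that this label is not sampled. In both examples, the second term of (6) tends to zero.

- **Normalization.** Let $v=1+1/p$ on the rare label and $v=1$ elsewhere, so that $\mathbb E_{\mathcal P}[v]=2$. Then $d=\rho$, while $\hat d$ and the first term of (6) vanish. Thus (2) cannot be omitted.
- **Range of $\delta$.** Let $v=1/p$ on the rare label and $v=0$ elsewhere. Now (2) holds, $d-\hat d=(1-2p)\rho$, and the first term of (6) is $\sqrt{\ln(2/\delta)}$. Taking $\rho$ near one refutes (6) for each $\delta\in(2/e,1)$.
- **Size of $\mu$.** Let $N=1$, and let $v$ equal $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. With probability $1/2$, we have $d-\hat d=\rho/2$ and the first term of (6) vanishes. Take $\mu=\lambda\to\infty$ and $L_f=O(\lambda)$. The second term then tends to zero, so (6) needs some cap on $\mu$.

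### 4.3 Counterexamples with reused samples

Let $\lambda=1$, let the inputs be uniform on $[0,1]$, and let $A$ be the set of training inputs. Let $v_0$ equal $1/2$ on the left half of the interval and $3/2$ on the right half.

If $v$ may depend on the sample, take $\mathcal R=\{1\}$, with $v=1$ on $A$ and $v=v_0$ elsewhere. Then (2) holds, $d=\rho/2$ and $\hat d=H=0$. So (6) fails for large $N$.

If $\psi$ may depend on the sample, take $v=v_0$ and $\mathcal R=\{r_1,r_2\}$, where $r_j=1/v_0$ on $A$ and $r_j=j$ elsewhere. Then $\bar r=r_1$, and (2) and (4) hold for $\mu\le1$. However, $\ell_{-1}(2)<\ell_{-1}(1)$ forces $\hat r=r_2$ almost surely. Hence $\mathbb E_{\mathcal P}|\bar r-\hat r|^2=1$, $d=\rho/2$ and $\hat d=H=0$, and both bounds fail for large $N$.

## 5 Limitations

We prove the original inequalities under explicit conditions, since their unrestricted versions are false. Quadratic growth must be checked for the class at hand, and we do not claim that $b_r/(2B_r)$ is the best cap on $\mu$. The hypothesis and the likelihood ratio must be fixed independently of the datasets, so the plug-in ratio of [1, Eq. (17)] is not covered. Finally, the first term of (6) generally does not tend to zero, so (6) alone does not imply consistency. For bounded $v$, Appendix B.2 also gives a bound that does tend to zero.

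## 6 Conclusion

Both guarantees for I-Div follow from one deviation estimate, applied once to the objective and once to the missing mass of the importance weight. The estimate itself needs only a replacement step and bounded differences. The argument also explains the leading term of the main bound: it accounts for weight that the training sample may never see.

## A Related work

### A.1 Density ratio estimation

The model, the estimator and the two target bounds come from [1]. So does the plan of bounding the excess objective, applying quadratic growth, and then splitting the discrepancy error at the population value of $\hat r$. Kato and Teshima [3] earlier analyzed neural density ratios with bounded range and Lipschitz losses through Rademacher complexity.

### A.2 Uniform deviation estimation

The inequality in Lemma B.1 is known: it is symmetrization followed by contraction [4, 5]. Our proof merges the two into one step. It borrows the coordinatewise induction of Meir and Zhang [5], also used by Maurer [6], and the replace-one identity familiar from stability analysis [7]. Peeling a network with $\ell_1$-bounded weights layer by layer follows Bartlett and Mendelson [8].

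### A.3 Importance weighting

The balance identity in Section 3.1 is the one behind Scheffé's theorem [9]. It is a standard tool for estimating total variation [10, 11]. The closest use to ours is by Bottou et al. [12, Section 4.4], who bound the contribution of large importance weights using only clipped ones. Here the idea is applied to a learned density ratio, where it yields the leading term of (6).

## B Proofs

The only result we quote is the bounded differences inequality [13]. If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $C$, then with probability at least $1-\delta$,
$$
Z\le\mathbb EZ+C\sqrt{n\ln(1/\delta)/2}. \tag{7}
$$
All network processes below are continuous in the weights. Their suprema can therefore be taken over countable dense sets.

### B.1 Proof of Theorem 3.1

We use two lemmas, proved in Appendices B.3 and B.4. The first serves only to prove the second. The $\sigma_i$ are independent uniform signs, independent of all other variables.

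**Lemma B.1** (Replacement). *Let $\xi_1,\dots,\xi_n$ be independent and let $T$ be countable. Let $\varphi$ and $\chi$ be bounded measurable functions with $|\varphi(s,\xi)-\varphi(t,\xi)|\le|\chi(s,\xi)-\chi(t,\xi)|$ for all $s,t\in T$ and all $\xi$. Then*
$$
\mathbb E\sup_{t\in T}\sum_i\big(\mathbb E\varphi(t,\xi_i)-\varphi(t,\xi_i)\big)\le2\,\mathbb E\sup_{t\in T}\sum_i\sigma_i\chi(t,\xi_i).
$$

**Lemma B.2** (Deviation). *Let $\xi_1,\dots,\xi_n$, with $n\ge N$, be independent observations with inputs $\mathbf x_i$. Let $g(u,\xi)$ be $L$-Lipschitz in $u\in I$, with $|g|\le LB_r$. With probability at least $1-\delta$,*
$$
\sup_{r\in\mathcal R}\frac1n\sum_i\Big(\mathbb E\,g(r(\mathbf x_i),\xi_i)-g(r(\mathbf x_i),\xi_i)\Big)\le L\,\eta(\delta).
$$

Label the training inputs by $c=1$ and the test inputs by $c=-1$. Apply Lemma B.2 to these $2N$ observations, with $g(u,(\mathbf x,c))=\ell_c(u)-\ell_c(\bar r(\mathbf x))$ and $L=L_f$. By (4) and $\hat f(\hat r)\le\hat f(\bar r)$, with probability at least $1-\delta$,
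$$
\frac\mu2\,\mathbb E_{\mathcal P}|\hat r-\bar r|^2\le\big(f(\hat r)-f(\bar r)\big)-\big(\hat f(\hat r)-\hat f(\bar r)\big)\le L_f\,\eta(\delta).\qquad\blacksquare
$$

### B.2 Proof of Theorem 3.2

Write $m=\mathbb E_{\mathcal P}[v]$, $\eta=\eta(\delta/2)$ and $\mathfrak B=\mathfrak B(\delta/2,N)$. On $I$, the function $u\mapsto(1+l)(1-uv)_+$ vanishes if $v\ge1/b_r$. It is therefore $2\tilde v$-Lipschitz, where $\tilde v=\min\{v,1/b_r\}$, and Lemma B.2 applies to it with $L=2/b_r$.

Use that lemma and Theorem 3.1, each at level $\delta/2$. With probability at least $1-\delta$,
$$
\begin{aligned}
\mathbb E_{\mathcal P}\,g_{\bar r}-\hat{\mathbb E}g_{\hat r}
&=\mathbb E_{\mathcal P}[g_{\bar r}-g_{\hat r}]+\big(\mathbb E_{\mathcal P}\,g_{\hat r}-\hat{\mathbb E}g_{\hat r}\big)\\
&\le2\,\mathbb E_{\mathcal P}\big[\tilde v\,|\bar r-\hat r|\big]+\frac{2\eta}{b_r}
\le\sqrt{\frac{m\mathfrak B}{b_r}}+\frac{2\eta}{b_r}.
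\end{aligned}
$$
The last step is Cauchy–Schwarz with $\tilde v^2\le v/b_r$. The left side is also at most $2$, so (3) gives (5).

It remains to match the form (6). Since $\ln(2/\delta)\ge1$, Cauchy–Schwarz bounds $B_{\mathcal L}H$ by the first term of (6). For the second term, (2) gives $m\ge1/B_r$. Also $L_f\ge B_r$, because $\ell_1'(u)\ge1/u+2(u-1)\ge u$ for $u\ge1$, and $|\ell_{-1}'(u)|\ge1/u\ge u$ for $u\le1$. Put $\Theta=m\sqrt{\mathfrak B/\mu}$. From $\mu\le b_r/(2B_r)\le1/2$, we get
$$
\sqrt{\frac{m\mathfrak B}{b_r}}=\Theta\sqrt{\frac{\mu}{mb_r}}\le\frac\Theta{\sqrt2},\qquad
\frac{2\eta}{b_r}\le\frac{\mu\mathfrak B}{4L_fb_r}=\frac{\mu^2\Theta^2}{4L_fb_rm^2}\le\frac{\Theta^2}{16}.
$$
Finally, $\min\{2,\Theta/\sqrt2+\Theta^2/16\}\le\Theta$, as one sees separately for $\Theta\ge2$ and $\Theta\le2$. This proves (6). $\blacksquare$

**Remark.** Suppose $0\le v\le V$ with $V\ge1/B_r$, whether or not (2) holds. This includes $v\equiv1$. Apply Lemma B.2 to $\pm\,l\,|uv-1|$ with $L=V$, and apply Theorem 3.1, each at level $\delta/3$. The same splitting gives, with probability at least $1-\delta$,
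$$
|d-\hat d|\le B_{\mathcal L}V\Big(\tfrac12\sqrt{\mathfrak B(\delta/3,N)}+\eta(\delta/3)\Big).
$$

### B.3 Proof of Lemma B.1

By monotone convergence, we may assume that $T$ is finite. We replace the summands on the left by $2\sigma_i\chi(t,\xi_i)$ one at a time, and check that the expected maximum never decreases.

Fix $i$ and write $\xi=\xi_i$. Condition on the variables with other indices, so that the other summands add up to a fixed function $\kappa(t)$. Put $M(t)=\mathbb E\varphi(t,\xi)$. Let $t^*=t^*(\xi)$ maximize $\kappa(t)+M(t)-\varphi(t,\xi)$, and let $s$ be a copy of $t^*$ independent of $\xi$. Then $\mathbb E\kappa(t^*)=\mathbb E\kappa(s)$ and $\mathbb EM(t^*)=\mathbb EM(s)=\mathbb E\varphi(s,\xi)$. Hence
$$
\begin{aligned}
\mathbb E\max_t\big[\kappa(t)+M(t)-\varphi(t,\xi)\big]
&=\mathbb E\Big[\tfrac{\kappa(s)+\kappa(t^*)}2+\varphi(s,\xi)-\varphi(t^*,\xi)\Big]\\
&\le\mathbb E\Big[\tfrac{\kappa(s)+\kappa(t^*)}2+|\chi(s,\xi)-\chi(t^*,\xi)|\Big]\\
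&\le\tfrac12\mathbb E\max_t\big[\kappa(t)+2\chi(t,\xi)\big]+\tfrac12\mathbb E\max_t\big[\kappa(t)-2\chi(t,\xi)\big].
\end{aligned}
$$
For the last step, insert whichever of $s,t^*$ has the larger value of $\chi$ into the first maximum, and the other into the second. The final expression equals $\mathbb E\max_t[\kappa(t)+2\sigma_i\chi(t,\xi)]$. $\blacksquare$

### B.4 Proof of Lemma B.2

Let $Z$ be $n$ times the supremum in the lemma. For $\|\mathbf w\|_1\le\tau_1$, put $S(\mathbf w)=\sum_i\sigma_iG(\mathbf w\cdot\psi(\mathbf x_i))$. Lemma B.1 with $\varphi=g(r(\mathbf x),\xi)$ and $\chi=L\beta_2z_r(\mathbf x)$ gives
$$
\mathbb EZ\le2L\beta_2\,\mathbb E\sup_r\sum_i\sigma_iz_r(\mathbf x_i)\le2L\beta_2\tau_2\,\mathbb E\sup_{\mathbf w}|S(\mathbf w)|\le4L\beta_2\tau_2\,\mathbb E\sup_{\mathbf w}S(\mathbf w).
$$
The second step uses $\|\mathbf a\|_1\le\tau_2$. The third holds because $S(\mathbf 0)=0$ and $-S$ has the same law as $S$.

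Apply Lemma B.1 again, now to the pairs $(\mathbf x_i,\sigma_i)$. Take $\varphi=-\sigma G(\mathbf w\cdot\psi(\mathbf x))$, which has mean zero, and $\chi=\beta_1\mathbf w\cdot\psi(\mathbf x)$. With fresh signs $\sigma_i'$,
$$
\mathbb E\sup_{\mathbf w}S(\mathbf w)\le2\beta_1\tau_1\,\mathbb E\Big\|\sum_i\sigma_i'\psi(\mathbf x_i)\Big\|_2\le2\beta_1\tau_1\Big(\sum_i\mathbb E\|\psi(\mathbf x_i)\|_2^2\Big)^{1/2}\le2\beta_1\tau_1\sqrt{n(O_\psi+1)}.
$$
Changing one observation changes $Z$ by at most $2LB_r$. By (7) and $n\ge N$, with probability at least $1-\delta$,
$$
\frac Zn\le L\,\frac{8\beta_1\beta_2\tau_1\tau_2\sqrt{O_\psi+1}+B_r\sqrt{2\ln(1/\delta)}}{\sqrt n}\le L\,\eta(\delta).\qquad\blacksquare
$$
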